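# Parameter Decision for XOR-Based Model Counters: A Logarithmic Cutoff and an Undecidable Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Takisaka, Peng and Xiao choose the parameters of ApproxMC by optimizing over a *sufficient* condition for its PAC guarantee. We study the guarantee itself, for counters that post-process independent runs of the ApproxMC core with dense XOR hashing.

We first prove that worst cases are small. Up to an additive $\eta$, the worst failure probability of ApproxMC6 over all formulas is attained on a formula with logarithmically many variables. The logarithm is in $1/\eta$, the threshold, the number of runs, and the numerators and denominators of the tolerance and the rounding value. As a consequence, the optimal parameters can be computed, by exhaustive search, up to any positive slack in tolerance and confidence. The same holds for the optimum over all post-processing rules.

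We then prove that, for general post-processing rules, correctness cannot be decided without slack. For every rational $0<\varepsilon<1$ and $0<\delta\le 1/2$ there is one loop-free rule, with rational coin biases as parameters, whose set of correct parameter values is $\Pi^0_1$-complete.

## 1 Introduction

In *model counting* we are given a propositional formula $F$ and asked for the number of its solutions. The problem is #P-complete [1], so applications often settle for a *Probably Approximately Correct* (PAC) answer. Such an answer is within a factor $1+\varepsilon$ of the truth with probability at least $1-\delta$.

The leading PAC counter is ApproxMC [2–4]. Its core adds random XOR constraints to $F$ until fewer than $\mathsf{thresh}$ solutions survive, and then counts the survivors. The core is run $t$ times, and a post-processing rule turns the results into one estimate. In ApproxMC6 the rule rounds small counts up to a value $\mathsf{rnd}$, rescales them, and takes the median.

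**A problem of concern: which parameters are really correct?** Lei, Takisaka, Peng and Xiao [5] isolated the *parameter decision problem*: make the counter PAC at the least cost $t\times\mathsf{thresh}$. They extracted a soundness condition from the correctness proof, which they call the bounding argument, and optimized over it. This gave the counter FlexMC. They also asked how far the parameters can be moved before the guarantee is lost.

Their optimum is relative to one proof, which uses only the mean and variance of cell sizes. Parameters rejected by that proof may still be correct. True correctness is a statement about all formulas in any number of variables, so it is not evident that any method can recognize it.

**Contribution.** We determine how far parameter decision can be automated. Throughout, the XOR constraints are dense, that is, uniformly random. The post-processing rule sees only the stopping level and the cell count of each run. Our main observation is the following.

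> *A random slice of a formula, randomly projected to logarithmically many variables, drives the core counter almost exactly as the original formula does.*

- **A cutoff** (Theorem 4.3). For every rule that commutes with doubling and has discretely spaced outputs, including that of ApproxMC6, formulas with logarithmically many variables attain the worst failure probability up to $\eta$. For loop-free rules, this gives a soundness condition that accepts every counter whose true worst failure probability is below $\delta$.
- **The optimum** (Theorem 5.2). With any positive slack in $\varepsilon$ and $\delta$, one can compute parameters for ApproxMC6 that are as cheap as any correct ones. One can also compute a counter that is as cheap as any correct counter with any post-processing rule.
- **A limit** (Theorem 6.1). Without slack, correctness is undecidable for one fixed loop-free rule, with fixed $t$ and $\mathsf{thresh}$, in which only coin biases vary. No effective proof method certifies exactly the correct values of these parameters.

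The search procedures are far too expensive for practice. We therefore also give an explicit rule which shows that there is room for improvement (Proposition 5.3). In the two settings of [5] it lowers $t\times\mathsf{thresh}$ from 676 to 259 and from 2119 to 583.

## 2 Preliminaries

**Formulas and PAC Counters.** We identify a formula on $n\ge1$ variables with its solution set $S\subseteq\mathbb F_2^n$, and write $N=|S|$. Every subset arises from a CNF formula. Put $\rho=1+\varepsilon$. An output $x$ is *right for* a real number $N$ if $x/\rho\le N\le x\rho$, and *wrong for* $N$ otherwise. Logarithms are to base 2. The *distance* between two random variables is the total variation distance between their laws.

**XOR Hashing.** Let $\xi_1,\xi_2,\dots$ be independent uniform affine functions $\mathbb F_2^n\to\mathbb F_2$, and let
$$\mathsf{cnt}_m=|\{x\in S:\xi_1(x)=\dots=\xi_m(x)=0\}|,\qquad \mu_m=N/2^m .$$
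A uniform affine function takes independent uniform values on any three distinct points. Hence $\mathsf{cnt}_m$ has mean $\mu_m$, variance at most $\mu_m$, and third factorial moment at most $\mu_m^3$.

We write $T$ for $\mathsf{thresh}$, a positive integer. The inequalities of Chebyshev and Markov give
$$\Pr[\mathsf{cnt}_m<T]\le 4/\mu_m\ \text{ if }\mu_m\ge2T,\qquad \Pr[\mathsf{cnt}_m\ge T]\le\mu_m/T. \tag{1}$$

**Counters.** The *level* $\tau$ of a run is the least $m\in\{0,\dots,n\}$ with $\mathsf{cnt}_m<T$, or $n$ if there is none. The *outcome* of the run is $(\tau,c)$, where $c=\min\{\mathsf{cnt}_\tau,T\}$.

A *counter* consists of $T$, $t$ and a randomized rule that maps $t$ independent outcomes $(\tau_i,c_i)$ to a nonnegative number. Let $\mathsf{fail}(S)$ be the probability that this number is wrong for $|S|$, and let
$$\mathsf{err}=\sup_{n,\ S\subseteq\mathbb F_2^n}\mathsf{fail}(S).$$
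The counter is *$(\varepsilon,\delta)$-correct* if $\mathsf{err}\le\delta$.

A counter is *loop-free* if its rule is a finite decision tree of the following kind.

- An inner node either flips a coin of rational bias, or compares one of $c_i$, $\tau_i$, $\tau_i-\tau_j$ with an integer constant.
- A leaf outputs $v\,2^{\tau_i}$, for an index $i$ and a rational constant $v\ge0$.

**The ApproxMC6 Algorithm.** We use the version in [5], with $T\ge2$, $t$ odd and $\mathsf{rnd}\ge1$. If $\tau_1=0$, it returns the exact count $c_1$. Otherwise it gives each outcome the value $2^\tau\max\{c,\mathsf{rnd}\}$, or $2^\tau$ when $c=T$, and returns the median value. It is loop-free when $\mathsf{rnd}$ is rational.

## 3 Parameter Decision without a Bounding Argument

We remove the choice of a correctness proof from the problem of [5].

> **Key Problem.** Given $(\varepsilon,\delta)$, recognize the counters with $\mathsf{err}\le\delta$, and find one that minimizes $t\times T$.

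For a loop-free counter, rational $\varepsilon$ and a given $S$, the number $\mathsf{fail}(S)$ is a computable rational. The difficulty is the supremum over $S$. We make it finite in two steps.

1. *Fewer solutions.* Fix the first $k$ constraints, stopping while the cell is still much larger than $T$. The law of the outcome is an average over this choice. We show that the *conditional* law hardly depends on the choice. One fixed slice can therefore stand in for $S$ in all $t$ runs at once.
2. *Fewer variables.* The core now uses only logarithmically many constraints. A random affine map to a space of logarithmic dimension nearly preserves the law of the outcome.

Both steps introduce a small error, which hides very rare events. One such event is that the first constraint already leaves fewer than $T$ solutions. The ratios $\Pr[\mathsf{cnt}_1=j]/\Pr[\mathsf{cnt}_1=0]$ are always integers, and nine of them can be prescribed freely when $T\ge18$. This is the source of undecidability.

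## 4 Small Worst Cases and Completeness

The following lemmas carry out the two steps. All proofs are in Appendix A.

**Lemma 4.1 (fewer solutions).** *Let $S\subseteq\mathbb F_2^n$, and let $k\ge0$ be an integer with $M:=|S|/2^k\ge(30T)^4$. For each $N'\in\{\lfloor M\rfloor,\lceil M\rceil\}$ there is $S'\subseteq\mathbb F_2^{n-k}$ of size $N'$ with the following property. The outcome on $S$, with its level lowered by $k$, is within distance $30T/M^{1/4}$ of the outcome on $S'$.*

**Lemma 4.2 (fewer variables).** *Let $S\subseteq\mathbb F_2^n$ and $B\ge\max\{|S|,(30T)^4\}$. There is a set $S'$ of the same size, on $\min\{n,\lceil4\log B\rceil\}$ variables, whose outcome is within distance $3T/B^{1/4}$ of the outcome on $S$.*

To pass from outcomes to failure probabilities we need two properties of the rule.

- A counter is *scale-free from level $b$* if, whenever all levels are at least $b$, raising all of them by one doubles the output, in distribution.
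- It has *resolution* $\gamma>0$ if any two distinct positive numbers of the form $x\rho^{\pm1}$, with $x$ a possible output, differ by a factor of at least $1+\gamma$.

For rational $\varepsilon$, every loop-free counter has both properties, with computable $b$ and $\gamma$. Indeed, take $b\ge0$ larger than all constants in the tests. After clearing denominators, the positive numbers $x\rho^{\pm1}$ are powers of two times integers bounded by some $H$, and $\gamma=1/H$ works.

For ApproxMC6 we can take $b=1$, and $1/\gamma$ is polynomial in $T$ and in the numerators and denominators of $\varepsilon$ and $\mathsf{rnd}$.

**Theorem 4.3 (cutoff).** *Consider a counter that is scale-free from level $b$ and has resolution $\gamma$. For $0<\eta\le1$, put*
$$M_0=\big\lceil\max\{(40\,tT/\eta)^4,\ 4^b,\ 2/\gamma\}\big\rceil .$$
*Let $e_\eta$ be the largest value of $\mathsf{fail}(S)$ over formulas with at most $\lceil4\log(2M_0)\rceil$ variables. Then*
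$$e_\eta\le\mathsf{err}\le e_\eta+\eta .$$

Thus ApproxMC6 has a nearly worst input whose whole truth table has size polynomial in $tT/(\eta\gamma)$. The logarithmic dependence on $T$ is necessary, because it counts formulas on fewer than $\log T$ variables exactly.

Computing $e_\eta$ for $\eta=1,\frac12,\frac14,\dots$ gives the following.

**Corollary 4.4 (completeness off the boundary).** *For loop-free counters and rational $\varepsilon,\delta$, the number $\mathsf{err}$ is computable to any precision. The condition "$e_\eta+\eta\le\delta$ for some $\eta$" implies $(\varepsilon,\delta)$-correctness, and it holds whenever $\mathsf{err}<\delta$. Correctness is decidable under the promise $\mathsf{err}\ne\delta$.*

## 5 Finding the Optimum

### 5.1 Solution Search

The cutoff analyzes a given rule. The same two lemmas let us optimize over all rules, including those that are neither scale-free nor computable.

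**Lemma 5.1 (the best rule).** *Given $T$, $t$ and rationals $\varepsilon>0$ and $0<\eta<1$, one can compute a rational $v^*$ and a loop-free counter with parameters $T,t$ such that:*

1. *every counter with parameters $T,t$ has $\mathsf{err}\ge v^*$ at tolerance $\varepsilon$;*
2. *the computed counter is $(\varepsilon+\eta,v^*+\eta)$-correct.*

The proof finds the best rule for small formulas by linear programming. It then extends that rule to all formulas by lowering the observed levels by a random amount.

**Theorem 5.2 (optimal parameters up to slack).** *Given rationals $\varepsilon>0$ and $\delta,\eta\in(0,1)$, one can compute:*

1. *parameters $(T,t,\mathsf{rnd})$ that make ApproxMC6 $(\varepsilon+\eta,\delta+\eta)$-correct, with $tT$ at most that of every $(\varepsilon,\delta)$-correct choice of its parameters;*
2. *a loop-free $(\varepsilon+\eta,\delta+\eta)$-correct counter, with $tT$ at most that of every $(\varepsilon,\delta)$-correct counter.*

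### 5.2 Comparison with FlexMC

The next result bounds the optimum in the second item explicitly. It also supplies a component for §6.

**Proposition 5.3.** *Let $T\ge3$, $V=3/\sqrt{(T-1)(T-2)}$ and $\zeta=(\rho^2-1)/(\rho^2+1)$. If $V\le\zeta(T-1)$, then for every $t$ there is a counter with*
$$\mathsf{err}\le2\,(1+\zeta^2/V)^{-t/2}.$$

The rule is given by (3) in the appendix. The table lists $t\times\mathsf{thresh}$ for $\delta=0.001$. The entries for ApproxMC6 and FlexMC are from [5].

| $\varepsilon$ | ApproxMC6 | FlexMC | Proposition 5.3 |
|---|---|---|---|
| 0.8 | $19\times72=1368$ | $13\times52=676$ | $37\times7=259$ |
| 0.4 | $37\times155=5735$ | $13\times163=2119$ | $53\times11=583$ |

The new rule uses more runs with smaller cells. We have run no experiments and make no claim about running time.

## 6 The Boundary Is Undecidable

Corollary 4.4 leaves only the case $\mathsf{err}=\delta$. This case cannot be removed.

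**Theorem 6.1 (undecidability).** *Fix rationals $0<\varepsilon<1$ and $0<\delta\le1/2$. There is a loop-free counter, with fixed $T$, $t$, tests and leaves, that has the following property. The set of rational values of its coin biases for which it is $(\varepsilon,\delta)$-correct is $\Pi^0_1$-complete.*

In particular, this set is not recursively enumerable. Every decidable soundness condition, and every sound proof system with checkable proofs, misses some correct parameter values.

The proof encodes a Diophantine equation in the rare events of §3. A root raises the failure probability by only $N^{-O(1)}$. We therefore need a counter whose failure probability otherwise never exceeds $\delta$, yet comes even closer to $\delta$ than that. We obtain one by letting an accurate counter spoil its own answer, in such a way that its failure probability has a very flat maximum of height exactly $\delta$.

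## 7 Related Works

Hashing-based counting goes back to Stockmeyer [6]. The analyses of ApproxMC [2–5] give sufficient conditions for correctness, and [5] is the closest to this paper. Our model also allows the threshold 1 used by ApproxMC7 [7], which lies outside the analysis of [5]. Tan et al. [8] formalize a correctness proof of ApproxMC and certify its runs. Chakraborty et al. [9] prove lower bounds on the number of oracle calls. We know of no earlier cutoff, computability or undecidability theorem for the true failure probability of such counters.

The term *cutoff* comes from parameterized verification [10]. Our results parallel the theory of dense graph limits. There, sampling makes inequalities between subgraph densities decidable with slack [11], while Hatami and Norine [12] proved the exact problem undecidable by a reduction from Hilbert's tenth problem. Li [13] adapted their method to additive patterns. We reduce from the same problem, but a counter observes only truncated cell sizes, and our integers arise differently.

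Several tools are borrowed. Inequality (2) is a form of the standard eigenvalue bound for Grassmann graphs. Simulating a coin whose bias is a polynomial in unknown probabilities is a simple Bernoulli factory [14]. Proposition 5.3 combines the unbiasedness of adaptive sampling, proved by Flajolet [15] for ideal hashing, with an estimator in the style of Catoni [16]. Its rate has the form of Nishiyama's Hellinger bound for given means and variances [17].

## 8 Conclusion

For counters built on the dense XOR core, optimal parameter decision is computable up to any positive slack, because small formulas reproduce the behavior of all formulas. Exact correctness is undecidable for loop-free rules.

The rule in Theorem 6.1 is built for the reduction. Whether exact correctness is decidable for the three parameters of ApproxMC6 itself remains open. We also leave open a practical way to bound $e_\eta$, and the case of sparse XOR constraints.

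## Appendix A: Proofs

For $0\le j\le h\le n$, the *$[j,h]$-outcome* is $(m,\min\{\mathsf{cnt}_m,T\})$, where $m$ is the first level in $[j,h]$ with $\mathsf{cnt}_m<T$, or $h$ if there is none. We use three facts about it.

- **(W1)** It equals the outcome, unless $j>0$ and $\mathsf{cnt}_j<T$, or $h<n$ and $\mathsf{cnt}_h\ge T$.
- **(W2)** Adding or deleting $D$ points changes it with probability at most $D2^{-j}$, since one of these points must survive $j$ constraints.
- **(W3)** If $\lambda\ge30$ and $h-j\le\lceil5\log\lambda\rceil$, it takes at most $T(h-j+1)+1\le T\lambda$ values.

### A.1 Proof of Lemma 4.1

Put $\lambda=M^{1/4}\ge30T$, $j=\lfloor3\log\lambda\rfloor$ and $h=\min\{n-k,\lceil5\log\lambda\rceil\}$. Since $2^{n-k}\ge M$, we have $j\le h$. Let $P$ be the law of the $[k+j,k+h]$-outcome on $S$, and let $P'$ be its conditional law given $\xi_1,\dots,\xi_k$. We claim that for every value $o$,
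$$\mathsf E\big(P'(o)-P(o)\big)^2\le2^{-j}P(o). \tag{2}$$

Let $\Xi\in\mathbb F_2^{(k+j)\times(n+1)}$ be the coefficient matrix of $\xi_1,\dots,\xi_{k+j}$, and let $f(\Xi)$ be the probability of $o$ given $\Xi$. This probability depends only on the common zero set of the rows. So $f(U\Xi)=f(\Xi)$ for every invertible $U$. It follows that the Fourier coefficients
$$\hat f(Y)=\mathsf E\big[f(\Xi)(-1)^{\operatorname{tr}(Y^{\top}\Xi)}\big]$$
satisfy $\hat f(UY)=\hat f(Y)$.

Now $P'(o)$ is the average of $f$ over the last $j$ rows. The left side of (2) is therefore the sum of $\hat f(Y)^2$ over the nonzero $Y$ whose last $j$ rows vanish. For uniform invertible $U$, a nonzero column of $Y$ becomes a uniform nonzero column of $UY$. So these matrices make up at most a fraction $(2^k-1)/(2^{k+j}-1)\le2^{-j}$ of each nonzero orbit. By Parseval, the sum is at most $2^{-j}\mathsf Ef^2\le2^{-j}P(o)$. This proves (2).

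By (2), (W3) and Cauchy–Schwarz, the expected distance between $P'$ and $P$ is at most $\frac12\sqrt{T\lambda2^{-j}}\le T/\lambda$. Consider three bad events for $\xi_1,\dots,\xi_k$.

- This distance exceeds $3T/\lambda$. The probability is at most $1/3$.
- $|\mathsf{cnt}_k-M|>2\sqrt M$. The probability is at most $1/4$.
- The linear parts of $\xi_1,\dots,\xi_k$ are dependent. The probability is at most $2^{k-n}\le1/M$.

Fix a choice that avoids all three. Its zero set is a flat, which we identify with $\mathbb F_2^{n-k}$. Uniform affine functions restrict to uniform affine functions on it. Hence $P'$, with levels lowered by $k$, is the law of the $[j,h]$-outcome on the part of $S$ in this flat.

Add or delete at most $2\lambda^2+1$ points of the flat to obtain a set $S'$ of size $N'$. By (W2), this changes the law by at most $5/\lambda$. By (W1) and (1), passing to the true outcomes costs at most $5/\lambda$ for $S$ and $10/\lambda$ for $S'$. The total is at most $(3T+20)/\lambda\le30T/\lambda$. ∎

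### A.2 Proof of Lemma 4.2

Put $\lambda=B^{1/4}$, $r=\lceil4\log B\rceil$ and $h=\lceil5\log\lambda\rceil<r$. If $n\le r$, take $S'=S$. Otherwise let $\pi:\mathbb F_2^n\to\mathbb F_2^r$ be a uniform affine map.

Let $P$ be the law of the $[0,h]$-outcome on $S$. For a tuple $\theta$ of $h$ independent uniform affine functions on $\mathbb F_2^r$, let $I(\pi,\theta)$ be the indicator vector of the $[0,h]$-outcome on $S$ under the constraints $\theta_i\circ\pi$. Put $P_\pi=\mathsf E_\theta I(\pi,\theta)$. With an independent copy $\theta'$,
$$\mathsf E_\pi\|P_\pi-P\|_2^2=\mathsf E_{\theta,\theta'}\,\mathsf E_\pi\big\langle I(\pi,\theta)-P,\ I(\pi,\theta')-P\big\rangle .$$

Suppose the $2h$ linear parts of $\theta,\theta'$ are linearly independent. Then, over the choice of $\pi$, the $2h$ composed functions are independent and uniform, so the inner expectation is zero. The remaining case has probability at most $2^{2h-r}\le4\lambda^{-6}$, and the inner product is always at most 2.

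By (W3), the expected distance between $P_\pi$ and $P$ is thus at most $\frac12\sqrt{8T\lambda^{-5}}\le T/(2\lambda)$. Moreover, $\pi$ fails to be injective on $S$ with probability at most $B^22^{-r}<1/2$. So some $\pi$ is injective on $S$ and has distance at most $T/\lambda$.

For this $\pi$, the vector $P_\pi$ is the law of the $[0,h]$-outcome on $S'=\pi(S)$. By (W1) and (1), passing to the true outcomes costs at most $B2^{-h}\le1/\lambda$ for each of the two sets. ∎

### A.3 Proof of Theorem 4.3

Only the upper bound needs proof. Put $\lambda=M_0^{1/4}\ge40tT/\eta$, and take any $S$. If $N\le2M_0$, apply Lemma 4.2 with $B=2M_0$ to all $t$ runs. This gives $\mathsf{fail}(S)\le e_\eta+3tT/\lambda$.

Otherwise choose $k$ with $M=N/2^k\in(M_0,2M_0]$. We claim that for some $N'\in\{\lfloor M\rfloor,\lceil M\rceil\}$, every possible output that is wrong for $M$ is also wrong for $N'$. If both choices failed, there would be outputs $x,x'$ with
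$$\lfloor M\rfloor\le x\rho<M<x'/\rho\le\lceil M\rceil .$$
The numbers $x\rho$ and $x'/\rho$ would then be distinct, with ratio at most $1+1/M_0<1+\gamma$. This contradicts the definition of $\gamma$.

Take $S'$ of size $N'$ from Lemma 4.1. Couple the runs so that, except with probability $30tT/\lambda$, the outcomes on $S$ are those on $S'$ with all levels raised by $k$. We have $N'/2^b\ge\lambda^2$. So by (1), all levels on $S'$ are at least $b$, except with probability $4t/\lambda^2\le t/\lambda$.

Outside these two events, we can couple the outputs so that the output on $S$ is $2^k$ times the output on $S'$. If the former is wrong for $N$, then the latter is wrong for $M$, and hence for $N'$. Since $N'\le2M_0$, the first case applies to $S'$, and
$$\mathsf{fail}(S)\le\mathsf{fail}(S')+31tT/\lambda\le e_\eta+34tT/\lambda\le e_\eta+\eta. \qquad∎$$

### A.4 Proof of Lemma 5.1

Choose positive integers $w,W,b$ with
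$$6\cdot2^{-w}+w/W\le\eta/2,\qquad 2^b\ge\max\{(66tT/\eta)^4,\ \rho/\eta\}.$$
Put $B=T2^{b+W}$ and $r=\lceil4\log B\rceil$.

**The best rule for small formulas.** On formulas with at most $r$ variables, we may restrict outputs to $\{\rho i:i=0,1,\dots,2^r\}$. Indeed, replace an output by $\rho i$, where $i$ is the least possible count for which it is right, or by 0 if there is none. The new output is right for every count for which the old one was.

Minimizing the worst failure probability on these formulas is now a finite linear program with rational data. Its variables are the output probabilities for each tuple of outcomes with levels in $[0,r]$. Let $v^*$ be its value and $A$ a rational optimal rule. Item 1 follows.

**The extension.** Draw $z$ uniformly from $\{b,\dots,b+W-1\}$, and put $k=\max\{0,\tau_1-z\}$. Lower all levels by $k$, apply $A$, and multiply the result by $2^k$. Output 0 if a lowered level lies outside $[0,r]$. This counter is loop-free.

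Equivalently, draw a uniform residue $u$ modulo $W$ and take $k=k(\tau_1,u)$. Here $k(m,u)$ is the largest integer that is at most $m-b$ and congruent to $u$, replaced by 0 if it is negative.

Fix $S$ and put $m=\lfloor\log\max\{1,N/T\}\rfloor$. By (1), we have $|\tau_1-m|\le w$ except with probability $6\cdot2^{-w}$. Given such a value of $\tau_1$, we have $k(\tau_1,u)=k(m,u)$ except with probability $w/W$. At a cost of $\eta/2$, we may therefore analyze the counter with $k=k(m,u)$, which is independent of the runs. Fix $u$.

If $k=0$, then $m<b+W$ and $N\le B$. Lemma 4.2 bounds the failure probability by $v^*+\eta/2$.

If $k>0$, then $M=N/2^k$ lies in $[2^b,B]$. Apply Lemma 4.1 with $N'=\lfloor M\rfloor$, and then Lemma 4.2. The tuple of lowered outcomes is within distance $33tT2^{-b/4}\le\eta/2$ of the tuple for a formula with $N'$ solutions and at most $r$ variables. So the output of $A$ is right for $N'$, except with probability $v^*+\eta/2$. Such an output is within a factor $\rho(1+1/N')\le\rho+\eta$ of $M$. This proves item 2. ∎

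### A.5 Proof of Theorem 5.2

Both searches enumerate the pairs $(T,t)$ in order of increasing product. Some $(\varepsilon,\delta)$-correct parameters for ApproxMC6 exist [5]. So it suffices to give a test that accepts whenever an $(\varepsilon,\delta)$-correct choice with the current pair exists, and that produces an $(\varepsilon+\eta,\delta+\eta)$-correct choice whenever it accepts.

For item 2, apply Lemma 5.1 and accept if $v^*\le\delta$.

For item 1, a correct choice must have $\mathsf{rnd}\le\rho T/2$. Otherwise every output is too large on a formula with $N=T$ and $2^n>\rho T$. Lowering $\mathsf{rnd}$ to the nearest power of $(\rho+\eta)/\rho$ changes the output by at most that factor. It therefore turns an $(\varepsilon,\delta)$-correct choice into an $(\varepsilon+\eta,\delta)$-correct one.

For each such power in $[1,\rho T/2]$, compute $e_\eta$ at tolerance $\varepsilon+\eta$, and accept if $e_\eta\le\delta$. By Theorem 4.3, this test has both required properties. ∎

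### A.6 Proof of Proposition 5.3

**Moments.** Let $N>0$. Given the first $m$ constraints, the values of $\xi_{m+1}$ on the cell are pairwise independent fair bits. So $2^m\mathsf{cnt}_m$ is a martingale, and its next increment has conditional variance $4^m\mathsf{cnt}_m$. Since $\tau\le n$, optional stopping shows that $Y=2^\tau\mathsf{cnt}_\tau$ has mean $N$.

Put $s=\sqrt{(T-1)(T-2)}$. The mean and the third factorial moment give $\mathsf E[\mathsf{cnt}_m;\mathsf{cnt}_m\ge T]\le\min\{\mu_m,\mu_m^3/s^2\}$. Hence
$$\frac{\operatorname{Var}Y}{N^2}=\sum_{m=0}^{n-1}\frac{\mathsf E[\mathsf{cnt}_m;\mathsf{cnt}_m\ge T]}{\mu_m^2}\le\sum_{m\in\mathbb Z}\min\Big\{\frac1{\mu_m},\frac{\mu_m}{s^2}\Big\}=\frac1\mu+\frac{2\mu}{s^2}\le\frac3s=V,$$
where $\mu$ is the unique $\mu_m$ in $(s/2,s]$.

**The rule.** Put $w=V/\zeta$, $a=\sqrt{V+w^2}$, $x_0=(1-w)/\rho$, $x_1=(1+w)\rho$, and
$$g(z)=\frac{\rho\,\big(a^2+\max\{z-x_0,0\}^2\big)}{a(x_1-x_0)} .$$
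With $Z_i=2^{\tau_i}c_i$ and $\sup\emptyset=0$, the rule outputs
$$\sup\Big\{x>0:\prod_{i=1}^t g(Z_i/x)\ge1\Big\}. \tag{3}$$

The function $g$ is positive, continuous and nondecreasing. It also satisfies
$$\frac1{g(z)}\le\frac{a^2+(x_1-z)^2}{\rho a(x_1-x_0)}. \tag{4}$$
For $z\ge x_0$ this is the Cauchy–Schwarz inequality $(a^2+(z-x_0)^2)(a^2+(x_1-z)^2)\ge a^2(x_1-x_0)^2$. For $z<x_0$ it follows from the case $z=x_0$.

**The error.** Let $\vartheta=a(\rho+1/\rho)/(x_1-x_0)$. Since $x_1-x_0=(\rho+1/\rho)(\zeta+w)$ and $a^2=w(\zeta+w)$, we have $\vartheta=(1+\zeta^2/V)^{-1/2}$. We claim that $Z=2^\tau c$ satisfies
$$\mathsf E\,g\big(Z/(\rho N)\big)\le\vartheta,\qquad \mathsf E\big[1/g(\rho Z/N)\big]\le\vartheta. \tag{5}$$

The first bound follows from $Z\le Y$ and $\mathsf E(Y/(\rho N)-x_0)^2\le a^2/\rho^2$.

For the second, $1/g(\rho Z/N)$ is at most the right side of (4) at $z=\rho Y/N$. This is immediate if $Z=Y$. If $Z\ne Y$, then $Z=2^nT\ge TN$, so $\rho Z/N\ge x_1$ because $w\le T-1$. In that case use the monotonicity of $g$ and apply (4) at $x_1$, where its right side is smallest. The bound now follows from $\mathsf E(x_1-\rho Y/N)^2\le\rho^2a^2$.

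By (5), $g(0)\le\vartheta<1$. So (3) is finite, and it equals 0 when $N=0$. For $N>0$, an output above $\rho N$ forces $\prod_i g(Z_i/(\rho N))\ge1$. An output below $N/\rho$ forces $\prod_i 1/g(\rho Z_i/N)\ge1$. By (5), independence and Markov's inequality, each event has probability at most $\vartheta^t$. ∎

### A.7 Proof of Theorem 6.1

Each $\mathsf{fail}(S)$ is a computable rational, so correctness is a $\Pi^0_1$ property.

For hardness we use Matiyasevich's nine-unknowns theorem, proved in [18]. For every recursively enumerable $E\subseteq\mathbb N$ there is an integer polynomial $Q$ such that $a\in E$ if and only if $Q(a,A_1,\dots,A_9)=0$ has a solution in nonnegative integers. Let $E$ be the halting set, and let $D$ be the degree of $Q$. We build a counter that is correct if and only if $a\notin E$. Only its coin biases will depend on $a$.

**Step 1: an accurate base counter.** Fix a rational $\alpha>1$ with $\alpha^4\le\rho<2$. Fix an even $T\ge18$ so large that Proposition 5.3 applies with some tolerance factor below $\alpha$. Put
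$$\kappa=3\delta/2,\qquad\sigma=\delta/20,\qquad\sigma_1=\sigma2^{-T},\qquad u_*=1-2\sigma_1 .$$

Proposition 5.3 and Lemma 5.1 give a loop-free *base counter* with threshold $T$ and error at most $\sigma_1$, for a tolerance factor below $\alpha$. Multiply its leaf constants $v$ by a rational close to 1, so that the tolerance factor is still at most $\alpha$ and no $v\rho^{\pm1}$ is a power of two.

For $d\in\mathbb Z$, let $W_d$ be the open interval $(2^d/\omega,\,2^d\omega)$. Since $\rho$ is rational and $1<\rho<2$, the number $\rho^2$ is not a power of two. So we can choose a rational $\omega\in(1,\alpha]$ such that no $W_d$ contains a number $v\rho^{\pm1}$ or meets $\rho^{\pm2}\overline{W_0}$. The closures $\overline{W_d}$ are pairwise disjoint, because $\omega^2<2$. Define four special outputs for each $d$:
$$x_d^+=2^d\omega/\rho,\qquad x_d^-=2^d/(\omega\rho),\qquad y_d^+=2^d\rho/\omega,\qquad y_d^-=2^d\rho\,\omega .$$

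An output $x$ is right on the interval $[x/\rho,x\rho]$. Inspecting the endpoints of these intervals gives three properties.

- **(a)** The outputs $x_d^+,y_d^+$ are right on all of $W_d$, and $x_d^-,y_d^-$ are wrong on all of $W_d$. On $W_{d'}$ with $d'\ne d$, the sign does not affect whether they are right.
- **(b)** If $N\in2^d[\alpha^{-3},\alpha^3]\setminus W_d$, then both $x_d^\pm$ or both $y_d^\pm$ are right for $N$.
- **(c)** Every base output and every special output is either right on all of $W_d$ or wrong on all of it.

**Step 2: trials.** A *trial* proceeds as follows.

1. Run the base counter to obtain $x$, and make one extra run of the core.
2. If the extra run has $c=T-1$, *veto* with probability $\sigma/2$.
3. The trial *fires at $d$* if there is no veto and $x\in2^d[\alpha^{-2},\alpha^2]$. There is at most one such $d$.
4. If it fires at $d$, its *proposal* is $x_d^+$ or $y_d^+$ with probability $\kappa/2$ each. We call these two branches *exposed*. In all other cases its proposal is $x$.

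For a given formula, we define the following probabilities.

- $u_d$ is the probability that a trial fires at $d$.
- $f_d$ is the probability that its proposal is wrong for $2^d$.
- $p=(p_0,\dots,p_9)$, where $p_0$ is the probability that the extra run has outcome $(1,0)$, and $p_i$ is that of outcome $(1,T-i)$ for $1\le i\le9$.

A trial that fires at $d$ makes a proposal that is right for $2^d$. So the indicator vector of these twelve events lies in the convex set
$$\Delta=\{(f,u,p): f,u\ge0,\ f+u\le1,\ p\in[0,1]^{10}\},$$
and has mean $(f_d,u_d,p)$. If $N\in W_d$, then $u_d\ge(1-\sigma_1)(1-\sigma/2)\ge1-\sigma$, and hence $f_d\le\sigma$.

**Step 3: a polynomial coin.** Define the polynomial
$$\Phi(p)=p_0^{2D}\big(Q(a,p_1/p_0,\dots,p_9/p_0)^2-1\big).$$
Let $\beta=1/(8+8\|\Phi\|)$, where $\|\cdot\|$ is the sum of the absolute values of the coefficients. Put $L=8D+1$, and fix an integer $K\ge1$ with $8L(1-\sigma^{2L})^{K-1}\le\kappa/4$. Let
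$$G(u)=\big(1-(1-u/u_*)^{2L}\big)^K,\qquad q(f,u,p)=\frac12+\frac{G(u)}{\kappa u}\Big(\delta-f-\frac{\kappa u}2\Big)-\beta\,\Phi(p).$$
We have $0\le G\le1$ on $[0,1]$. Since $G(0)=0$, the function $q$ is a polynomial with rational coefficients.

On $\Delta$, the middle term of $q$ has absolute value at most $1/4$.

- If $|u-u_*|\ge\sigma$, then $G(u)/u\le4L(1-\sigma^{2L})^{K-1}$, and the bracket has absolute value at most 2.
- Otherwise $u>1-2\sigma$ and $f<2\sigma$, so $(\delta-f)/(\kappa u)\in[1/2,3/4]$.

As $|\beta\Phi|\le1/8$, we get $1/8\le q\le7/8$ on $\Delta$.

Take the indicator vectors of $s$ independent trials, for a given $d$. In each monomial of $q$, evaluate the factors on distinct trials, and average over all such choices. This gives a rational statistic $\hat q_d$ with mean exactly $q(f_d,u_d,p)$. Allowing repeated trials would instead give the value of $q$ at the average vector, which lies in $\Delta$. The two values differ by at most $\|q\|(\deg q)^2/s$. Both $\|q\|$ and $\deg q$ are bounded independently of $a$. So one fixed $s$ ensures $0\le\hat q_d\le1$ for every $a$.

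**Step 4: the counter.** If $\tau_1=0$, return $c_1$. Otherwise make one trial and return its proposal, with one exception. In an exposed branch at $d$, make $s$ further trials, and change the sign of the proposal from $+$ to $-$ with probability $\hat q_d$.

The integer $d$ is the level of one run plus a constant determined by the leaf of the base counter. The indicator vectors of the further trials can therefore be found by finitely many of the permitted tests. Thus the counter is loop-free, and only the biases $\hat q_d$ depend on $a$.

If $N<T$, the counter is exact. If $N\ge T$ lies in no $W_d$, then (b) gives $\mathsf{fail}(S)\le\sigma_1+\kappa/2<\delta$. If $N\ge T$ lies in $W_d$, then (a) and (c) give
$$\begin{aligned}\mathsf{fail}(S)&=f_d+\kappa u_d\,q(f_d,u_d,p)\\&=\delta-\big(1-G(u_d)\big)\Big(\delta-f_d-\frac{\kappa u_d}2\Big)-\kappa u_d\,\beta\,\Phi(p).\end{aligned} \tag{6}$$
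Here $0<\delta/4-\sigma\le\delta-f_d-\kappa u_d/2\le\delta$.

**Step 5: if $a\notin E$, the counter is correct.** Let $N\ge T$. The restriction of $\xi_1$ to $S$ is uniform on a vector space of functions. Exactly one of these functions, the constant 1, has no zero. So $p_0>0$, and $p_i/p_0$ is the number of these functions with exactly $T-i$ zeros.

These ratios are nonnegative integers, so $Q$ takes a nonzero integer value at them. Hence $\Phi(p)\ge0$, and (6) is at most $\delta$.

**Step 6: if $a\in E$, the counter is not correct.** Fix a root $(A_1,\dots,A_9)$ and put $\ell=\sum_iA_i$. We let $d\to\infty$; implied constants may depend on everything except $d$. Work in $\mathbb F_2^{4d}\times\mathbb F_2^\ell$, so that $n=4d+\ell$, and put $H=\mathbb F_2^{4d}\times\{0\}$.

*Encoding the root.* Let $\Gamma$ be the union of the following sets.

- For each unit vector $e$ of $H$, take $T$ disjoint pairs $\{z,z+e\}$ in $H$.
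- For each unit vector $e_\nu$ of $\mathbb F_2^\ell$, take a *group* of points in $\mathbb F_2^{4d}\times\{e_\nu\}$. Choose the sizes so that exactly $A_i$ groups have size $T-i$.

Then $|\Gamma|=O(d)$. Call $S$ *admissible* if $\Gamma\subseteq S\subseteq\Gamma\cup H$ and $|S|=2^d$.

An affine function that is not identically 1 on $H$ has at least $T$ zeros among the pairs. The remaining affine functions correspond bijectively to subsets of the groups, and on an admissible set each vanishes exactly on the union of its subset. Two groups together have at least $2(T-9)\ge T$ points. Every admissible set therefore satisfies
$$p_0=2^{-n-1},\qquad p_i=A_ip_0,\qquad\Phi(p)=-2^{-2D(n+1)}. \tag{7}$$

*Stability.* Apply (W1), (W2) and (1) with the window $[\lfloor d/2\rfloor,n]$. They show that exchanging $k\ge1$ points of a set of size $2^d$ changes the law of its outcome by $O(k2^{-d/2})$. A trial uses a fixed number of runs, so the same bound holds for the change in $u_d$.

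*An admissible set with $u_d>u_*$.* Start with a $d$-dimensional subspace of $H$. Its cell sizes are zero or powers of two, so $c=T-1$ never occurs and $u_d\ge1-\sigma_1$. Exchanging $O(d)$ points gives an admissible set $S_0$. For large $d$ it has $u_d>u_*$.

*An admissible set with $u_d<u_*$.* Start with $2^d$ affinely independent points in $\mathbb F_2^{2^d}$. Each constraint keeps each surviving point independently with probability $1/2$. Given that the count drops from some $c'\ge T$ to below $T$, it lands on $T-1$ with probability
$$\binom{c'}{T-1}\Big/\sum_{i<T}\binom{c'}i\ \ge\ T2^{-T},$$
because this ratio is nondecreasing in $c'$. Thus $\Pr[c=T-1]\ge T2^{-T}-o(1)$.

Lemma 4.2 with $B=2^d$ gives a subset of $\mathbb F_2^{4d}$ with the same size and the same property. Regard it as a subset of $H\subseteq\mathbb F_2^n$. This affects the outcome only if $\mathsf{cnt}_{4d}\ge T$, which has probability $o(1)$. Exchanging $O(d)$ points gives an admissible set $S_1$. For large $d$ it has
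$$u_d\le1-(\sigma/2)\,T2^{-T}+o(1)\le1-9\sigma_1+o(1)<u_* .$$

*Reaching the flat maximum.* Move from $S_0$ to $S_1$ by exchanging one point at a time. Every set on the way is admissible, and each exchange changes $u_d$ by $O(2^{-d/2})$. So some admissible $S$ has $|u_d-u_*|=O(2^{-d/2})$. For this set,
$$1-G(u_d)\le K(1-u_d/u_*)^{2L}=O(2^{-Ld}).$$
Its size $2^d$ lies in $W_d$, so (6) and (7) give
$$\mathsf{fail}(S)\ \ge\ \delta-O\big(2^{-(8D+1)d}\big)+\Omega\big(2^{-8Dd}\big)\ >\ \delta$$
for all large $d$.

The counter is therefore correct exactly when $a\notin E$. Its biases are computable from $a$, which proves $\Pi^0_1$-hardness. ∎
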